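# Counting the Erasure Patterns That Leave a Tight Frame

Claude

*Autonomous unpublished manuscript*

Suppose a vector is expanded with $M$ unit vectors in $\mathbb R^N$ or $\mathbb C^N$, and $e$ of the quantized coefficients are erased. Under the white noise model, linear reconstruction attains the least mean-squared error possible for $M-e$ coefficients exactly when the surviving vectors form a tight frame. We ask how many erasure patterns can have this property. When $M-e=kN$ for a positive integer $k$, the maximum is shown to be $\prod_{j=1}^N\binom{M_j}{k}$, where the $M_j$ are as equal as possible and sum to $M$, and all extremal frames are identified. For uniform tight frames of integer redundancy $r$, we find for every $e$ the largest number of patterns that can leave the same sum of outer products. We also prove the sharp bound $\sum_{k=1}^r\binom rk^N$ on the total number of their tight subframes. For fixed $N\ge2$ and all $1\le e\le M-N$, the largest possible fraction of patterns leaving a tight frame has order $\min(e,M-e)^{-(N-1)/2}$.

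## 1. INTRODUCTION

A frame expansion describes a vector by more coefficients than its dimension, so the vector can still be estimated when some coefficients fail to arrive. Goyal, Kovačević, and Kelner [9] studied this as a protection against packet loss. In their model a vector in $\mathbb R^N$ is expanded with $M$ unit vectors, and quantization adds uncorrelated noise of variance $\sigma^2$. The network erases $e$ coefficients, and the receiver applies the pseudoinverse to the rest.

The mean-squared error per component is then at least $N\sigma^2/(M-e)$, with equality if and only if the surviving vectors form a tight frame [9, Theorems 3.1 and 3.2]. We call an erasure pattern with this property a *tight pattern*. After a tight pattern, the receiver does as well as if the frame had been designed with advance knowledge of the losses.

For $N\ge2$ and $e\ge1$, the patterns of size $e$ cannot all be tight [9, Theorem 4.3]. Later work on erasures has dealt mostly with the worst or the average pattern; see, for example, [3, 11]. This paper concerns the best patterns. *How many of the $\binom Me$ patterns can be tight, and which frames have the most?*

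**EXAMPLE 1.1.** Consider three uniform tight frames of six vectors in $\mathbb R^2$. They have the same distortion with zero erasures and with one. Their numbers of tight patterns are as follows:

| Number of erasures | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Orthonormal basis, three times | 0 | 9 | 0 | 9 |
| Mercedes-Benz frame, twice | 0 | 0 | 8 | 0 |
| Harmonic frame | 0 | 3 | 2 | 3 |
| Number of all patterns | 6 | 15 | 20 | 15 |

We will see that no six unit vectors in the plane, tight or not, improve on the entries 9, 8, 9.

The main result, Theorem 4.3, answers the question exactly whenever $N$ divides $M-e$. It holds in every dimension, for all uniform frames, and with no assumption that $M$ is large. When the original frame is tight and has integer redundancy, Theorem 4.1 treats every $e$ and every prescribed sum of outer products, and Theorem 4.2 counts the tight patterns of all sizes together. Both bounds are attained. Without the divisibility assumption, Theorem 4.5 gives the order of the maximum in each fixed dimension.

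The closest earlier work concerns the collection of all tight subframes of a frame. Lemvig, Miller, and Okoudjou [13] studied tight frames that have no proper tight subframe. Berry *et al.* [2] organized the tight subframes into the *factor poset*. Chan *et al.* [4] bounded its size in $\mathbb R^2$ and conjectured a bound in higher dimensions. Theorem 4.2 determines the largest size in every dimension for uniform tight frames of integer redundancy. The count for a fixed number of erasures does not appear to have been considered. Its first case, $M-e=N$, is a count of orthonormal bases and follows from Zykov's extension of Turán's theorem [15].

Our problem is also of Littlewood–Offord type [7, 12], since it counts the subsets of a family of matrices that have a given sum. For tight frames, the Fourier method of Halász [10] gives the order of magnitude. Ferber, Jain, and Zhao [8] obtained a sharp form of Halász's inequality for unbiased choices from an even number of bases, and we use their combination of Fourier inversion with Hölder's inequality. That argument alone does not give the exact counts for a fixed $e$ or for odd redundancy.

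The additional ingredient is that the outer products of distinct lines have more linear independence than the lines themselves, by a theorem of Lovitz and Petrov [14]. We treat the frequently repeated lines exactly. On the other lines, we show that this surplus of independence outweighs the loss in the Fourier estimate.

Section 2 contains the linear algebra. Section 3 turns it into an inequality for random erasures, and Section 4 applies that inequality to the counting problems. The longer proofs are in the Appendix.

## 2. FRAMES AND THEIR OUTER PRODUCTS

### 2.1. Notation and Basic Properties

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Throughout, $\Phi=\{\varphi_i\}_{i=1}^M$ is a family of unit vectors in $\mathbb F^N$, with repetitions allowed. If it spans $\mathbb F^N$, it is a *uniform frame* of *redundancy* $M/N$. For $E\subset\{1,\dots,M\}$, put

$$S_E=\sum_{i\in E}\varphi_i\varphi_i^*,\qquad \Phi_E=\{\varphi_i\}_{i\notin E},$$

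and let $S$ be the sum of all $M$ outer products. The frame is *tight* if $S=(M/N)I$. We write $T_e(\Phi)$ for the number of sets $E$ of size $e$ such that $\Phi_E$ is a tight frame for $\mathbb F^N$.

The *balanced partition* $a_1,\dots,a_N$ of an integer $a\ge0$ consists of $N$ integers that sum to $a$ and differ by at most one.

**PROPERTY 2.1.** *A subspace $V$ contains at most $r\dim V$ vectors of a uniform tight frame of redundancy $r$. If it contains exactly this many, the other vectors are orthogonal to $V$.*

*Proof.* The squared norms of the projections of the frame vectors onto $V$ sum to $r\dim V$. ■

For $\dim V=1$, this is contained in [9, Theorem 2.8].

**PROPERTY 2.2.** *The range of $S_E$ is the span of $\{\varphi_i\}_{i\in E}$. A pattern $E$ of size $e<M$ is tight if and only if $S_E=S-N^{-1}(M-e)I$.*

Both statements are immediate. Thus all tight patterns of one size have the same $S_E$.

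**PROPERTY 2.3.** *The outer products of a basis of unit vectors are linearly independent, and their span contains no other rank-one orthogonal projection. The span contains $I$ if and only if the basis is orthonormal.*

*Proof.* A linear combination has the form $CDC^*$, with $C$ invertible and $D$ diagonal. Its rank is that of $D$, and it equals $I$ exactly when $C^*C=D^{-1}$. ■

### 2.2. Feasible Weights

Let $\{v_\ell\}_{\ell\in\mathcal L}$ be a finite family of vectors, and let $\operatorname{rk}(U)$ be the dimension of the span of $\{v_\ell\}_{\ell\in U}$. For nonnegative weights $y_\ell$, write $y(U)=\sum_{\ell\in U}y_\ell$. We call $y$ *feasible* if $y(U)\le\operatorname{rk}(U)$ for every $U$. We use three theorems of Edmonds [5, 6]:

* **(E1)** A feasible weight is a convex combination of indicators of linearly independent subfamilies.
* **(E2)** If $z\le y$ and $z$ is feasible, there is a feasible $c$ with $z\le c\le y$ and $c(\mathcal L)=\min_U[\operatorname{rk}(U)+y(\mathcal L\setminus U)]$.
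* **(E3)** If $r$ is a positive integer and the constant weight $1/r$ is feasible, the family can be partitioned into $r$ linearly independent subfamilies.

From now on, $\mathcal L$ is the set of distinct lines spanned by the vectors of $\Phi$. The line $\ell$ contains $m_\ell$ of these vectors, and $P_\ell$ is the orthogonal projection onto it. There are two rank functions on $\mathcal L$:

$$\operatorname{rk}_1(U)=\dim_{\mathbb F}\sum_{\ell\in U}\ell,\qquad \operatorname{rk}_2(U)=\dim_{\mathbb R}\operatorname{span}\{P_\ell\}_{\ell\in U}.$$

A set $U$ *splits* if it can be partitioned into two nonempty sets whose projections span subspaces that meet only in $0$.

**LEMMA 2.4** (Lovitz and Petrov [14]). *If a nonempty set $U$ does not split, then $\operatorname{rk}_2(U)\ge2\operatorname{rk}_1(U)-1$.*

*Proof.* This is a case of the splitting theorem of [14]. A short proof is included in Appendix A.1. ■

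**COROLLARY 2.5.** *If $x$ is feasible for $\operatorname{rk}_1$, then $y_\ell=\min(1,\frac32x_\ell)$ is feasible for $\operatorname{rk}_2$.*

*Proof.* Both $y(U)$ and $\operatorname{rk}_2(U)$ are additive over a splitting, so we may assume that $U$ does not split. If $U$ is a single line, then $y(U)\le1$. If it has several lines, then $d=\operatorname{rk}_1(U)\ge2$ and $y(U)\le\frac32d\le2d-1\le\operatorname{rk}_2(U)$. ■

## 3. RANDOM ERASURES

We count patterns by erasing coefficients independently and bounding the probability that $S_E$ takes a given value. Integrals over the unit circle $\mathbb T$ are taken with respect to normalized arc length.

### 3.1. Conditioning and Fourier Inversion

**LEMMA 3.1.** *Let $\{v_\ell\}$ be a finite family in a real vector space. Let $\xi_\ell$ be independent integer random variables with generating functions $f_\ell(z)=\mathbb E z^{\xi_\ell}$. Let $c$ be a feasible weight that equals $1$ on a set $H$, and for $\ell\notin H$ let $y_\ell$ be positive with $y_\ell\ge c_\ell$. Put*

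$$Q=\prod_{\ell\notin H}\Big(\int_{\mathbb T}|f_\ell|^{1/y_\ell}\Big)^{c_\ell}.$$

*Then $\sum_{\ell\notin H}\xi_\ell v_\ell$ lies in any given coset of $\operatorname{span}\{v_\ell\}_{\ell\in H}$ with probability at most $Q$. Moreover, for every vector $u$,*

$$\Pr\Big(\sum_\ell\xi_\ell v_\ell=u\Big)\le Q\prod_{\ell\in H}\max_j\Pr(\xi_\ell=j).\tag{1}$$

*Proof.* Let $\bar v_\ell$ be the image of $v_\ell$ modulo $\operatorname{span}\{v_\ell\}_{\ell\in H}$. These images generate a free abelian group of finite rank. Let $\chi$ be a uniformly distributed character of this group.

By (E1), $c=\sum_Bw_B1_B$, where the sets $B$ are independent and the $w_B$ are positive and sum to one. Every such $B$ contains $H$, so the vectors $\bar v_\ell$, $\ell\in B\setminus H$, are linearly independent. The corresponding variables $\chi(\bar v_\ell)$ are therefore independent and uniform on $\mathbb T$.

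By Fourier inversion, the bound $|f_\ell|\le1$, and Hölder's inequality, the probability of a coset is at most

$$\mathbb E\prod_{\ell\notin H}|f_\ell(\chi(\bar v_\ell))|^{c_\ell/y_\ell}\le\prod_B\Big(\mathbb E\prod_{\ell\in B\setminus H}|f_\ell(\chi(\bar v_\ell))|^{1/y_\ell}\Big)^{w_B}=Q.$$

Once the variables outside $H$ are fixed, at most one value of $(\xi_\ell)_{\ell\in H}$ gives the sum $u$. This proves (1). ■

### 3.2. Binomial Estimates

We need two standard estimates. Let $0<p<1$ and $q=1-p$. Then $|q+pz|^2\le\exp(-2pq(1-\operatorname{Re}z))$ on $\mathbb T$. Also, $\max_{x>0}\sqrt x\,\exp(-x)I_0(x)=0.4688\ldots$, where $I_0$ is the modified Bessel function; see [1]. Hence

$$\int_{\mathbb T}|q+pz|^s\le0.47\,(spq)^{-1/2},\qquad s>0.\tag{2}$$

Next, if $np$ is an integer and $v=npq$, Stirling's formula with its usual error bound gives

$$\binom n{np}p^{np}q^{nq}\ge(2\pi v)^{-1/2}\exp\Big(-\frac1{12v}\Big).\tag{3}$$

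Define $W_m(t)=\max_i\binom mit^i$. We use values of $t$ at which the maximum for $m=r$ is attained twice.

**LEMMA 3.2.** *Let $a$ and $r$ be integers with $2\le a\le r-1$, and put*

$$t=\frac a{r+1-a},\qquad W=W_r(t)=\binom r{a-1}t^{a-1}=\binom rat^a.\tag{4}$$

*Then $1<W<(1+t)^r$, and*

(i) $W_m(t)<W^{m/r}$ *for* $1\le m<r$;

(ii) $\int_{\mathbb T}|1+tz|^{2r/3}<W^{2/3}$.

*Proof.* See Appendix A.2. ■

### 3.3. A Weighted Count

**THEOREM 3.3.** *Assign to each line $\ell$ a real number $\rho_\ell\ge3$ and an integer $a_\ell$ with $2\le a_\ell\le r_\ell-1$, where $r_\ell=\lfloor\rho_\ell\rfloor$. Let $t_\ell$ and $W^{(\ell)}$ be given by (4). If $x_\ell=m_\ell/\rho_\ell$ is feasible for $\operatorname{rk}_1$, then for every matrix $R$,*

$$\sum_{E:\,S_E=R}\ \prod_\ell t_\ell^{\,|\{i\in E:\ \varphi_i\in\ell\}|}\le\prod_\ell\Big[W^{(\ell)}(1+t_\ell)^{\rho_\ell-r_\ell}\Big]^{x_\ell}.\tag{5}$$

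*The inequality is strict unless $m_\ell=\rho_\ell$ for every $\ell$.*

*Proof.* Erase each vector on $\ell$ independently with probability $t_\ell/(1+t_\ell)$, and let $\xi_\ell$ be the number erased. The left side of (5) equals $\Pr(\sum\xi_\ell P_\ell=R)\prod(1+t_\ell)^{m_\ell}$.

By Corollary 2.5, we may apply (1) with $c=y=\min(1,\frac32x)$ and $H=\{\ell:x_\ell\ge\frac23\}$. We examine the factor contributed by one line and omit its subscript.

Feasibility gives $m\le\rho$, and so $m\le r$. A line in $H$ contributes

$$W_m(t)\le W^{m/r}\le\big[W(1+t)^{\rho-r}\big]^{x},$$

with equality throughout only if $m=r=\rho$. A line outside $H$ contributes

$$\Big(\int_{\mathbb T}|1+tz|^{2\rho/3}\Big)^{3x/2}<\big[W(1+t)^{\rho-r}\big]^x,$$

by Lemma 3.2(ii) and the bound $|1+tz|\le1+t$. ■

## 4. COUNTING TIGHT PATTERNS

### 4.1. Erasures from a Tight Frame

By Property 2.1, the next theorem applies to every uniform tight frame of integer redundancy $r$.

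**THEOREM 4.1.** *Let $r$ be a positive integer, and suppose every subspace $V\subset\mathbb F^N$ contains at most $r\dim V$ vectors of $\Phi$. Then for every $e\ge0$ and every matrix $R$,*

$$\big|\{E:\ |E|=e,\ S_E=R\}\big|\le\prod_{j=1}^N\binom r{e_j},\tag{6}$$

*where $e_1,\dots,e_N$ is the balanced partition of $e$. For $r$ copies of an orthonormal basis and each $e\le rN$, equality holds for some $R$.*

*Proof.* For the last statement, take $R=\operatorname{diag}(e_1,\dots,e_N)$ in that basis.

Call the right side $K(N,e)$. Binomial coefficients are log-concave, so $K(N,e)$ is the maximum of $\prod_j\binom r{f_j}$ over nonnegative integers $f_j$ with sum $e$. In particular, it is nondecreasing in $N$ and at most $r^e$.

We use induction on $N$, assuming that $e\ge1$ and that some $E$ is counted. If $R$ is singular, Property 2.2 lets us restrict to its range, and the induction hypothesis applies. So let $R$ be invertible. Then $N\le e\le M\le rN$, and there are three cases.

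Suppose $e=N$, and list the elements of $E$ in order. After $i$ of them have been chosen, the others span a determined subspace of dimension $N-i$. This leaves at most $r(N-i)$ choices for the next one. Dividing by $N!$ gives the bound $r^N=K(N,N)$.

Suppose $e>(r-1)N$. The complements of the sets counted have size $M-e<N$ and share a singular sum of outer products. By the singular case, there are at most $r^{M-e}\le r^{rN-e}=K(N,e)$ of them.

Finally, suppose $N<e\le(r-1)N$. Apply Theorem 3.3 with $\rho_\ell=r$ and $a_\ell=a=\lceil e/N\rceil$. The count is at most $t^{-e}W^{M/r}\le t^{-e}W^N$. Since each $e_j$ is $a-1$ or $a$, this equals $K(N,e)$ by (4). ■

The trace of $S_E$ determines $|E|$. Hence at most $\binom r{\lfloor r/2\rfloor}^N$ subsets of any size have the same $S_E$. For even $r$, this consequence also follows from [8]. For odd $r$, the corresponding statement about sums of arbitrary vectors is false. Take three vectors that span the plane and sum to zero, each twice. They form three bases, yet $10>3^2$ subsets have sum zero.

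Summing (6) over $e$ does not give the sharp total number of tight patterns, which needs a separate argument.

**THEOREM 4.2.** *A uniform tight frame for $\mathbb F^N$ of integer redundancy $r$ satisfies*

$$\sum_{e\ge0}T_e(\Phi)\le\sum_{k=1}^r\binom rk^N.\tag{7}$$

*Equality holds for $r$ copies of an orthonormal basis.*

*Proof.* See Appendix A.3. ■

Uniformity cannot be dropped when $N\ge3$. Let $u_1,\dots,u_N$ be orthonormal, and take two copies of each of $u_2,\dots,u_N$ together with $2h$ copies of $u_1/\sqrt h$. This tight frame has at least $2^{N-1}\binom{2h}h$ tight subframes. For fixed $N$ that number has order $2^MM^{-1/2}$, whereas the right side of (7) has order $2^MM^{-(N-1)/2}$.

### 4.2. Erasures from an Arbitrary Uniform Frame

If the original frame is not tight, its vectors may crowd into a subspace. We then use the freedom in Theorem 3.3 to erase with higher probability where the vectors are more crowded.

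**THEOREM 4.3.** *Let $k,e\ge1$, and let $\Phi$ consist of $M=kN+e$ unit vectors in $\mathbb F^N$. Then*

$$T_e(\Phi)\le\prod_{j=1}^N\binom{k+e_j}k,\tag{8}$$

*where $e_1\ge\dots\ge e_N$ is the balanced partition of $e$.*

*Put $d=\min(e,N)$. Equality holds if and only if $\Phi$ has $k+e_1,\dots,k+e_d$ vectors on $d$ mutually orthogonal lines, and its other vectors form a tight frame for the orthogonal complement of these lines. In particular, for $e\ge N$ the only extremal frames, up to unimodular factors, are orthonormal bases repeated as evenly as possible.*

*Proof.* See Appendix A.4. ■

Let $\nu(a)=a!/(a_1!\cdots a_N!)$ be the multinomial coefficient of the balanced partition of $a$. Dividing (8) by $\binom Me$ shows that, when $N$ divides $M-e$, the largest fraction of tight patterns is

$$\frac{\nu(e)\,\nu(M-e)}{\nu(M)}.\tag{9}$$

Letting $M$ grow gives a statement about random frames.

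**COROLLARY 4.4.** *Draw $kN$ vectors independently from any probability distribution on the unit sphere of $\mathbb F^N$. They form a tight frame with probability at most*

$$\frac{(kN)!}{(k!)^NN^{kN}}.$$

*The uniform distribution on an orthonormal basis attains this bound.*

*Proof.* The probability in question is the expected fraction of tight $kN$-subsets among $M$ independent draws. It is therefore at most (9) with $e=M-kN$. As $M\to\infty$, $\nu(M-kN)/\nu(M)\to N^{-kN}$. ■

### 4.3. Other Numbers of Erasures

If $N$ does not divide $M-e$, a repeated orthonormal basis has no tight patterns. The order of the maximum nevertheless stays the same.

**THEOREM 4.5.** *For each $N\ge2$ there are positive constants $c_N$ and $C_N$ such that, whenever $1\le e\le M-N$,*

$$c_N\min(e,M-e)^{-(N-1)/2}\le\max_\Phi\frac{T_e(\Phi)}{\binom Me}\le C_N\min(e,M-e)^{-(N-1)/2}.$$

*The maximum is over uniform frames of $M$ vectors in $\mathbb F^N$. If $M-e=N+1$, then $\max_\Phi T_e(\Phi)$ is the product of $N+1$ integers that sum to $M$ and differ by at most one.*

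*Proof.* See Appendix A.5. ■

### 4.4. Frame Design Issues

The extremal frames of Theorem 4.3 are fragile, since losing all copies of one basis vector leaves no frame. Harmonic frames, in contrast, survive any $M-N$ erasures [9, Theorem 4.2]. Requiring that much robustness at least doubles the exponent in Theorem 4.5.

**THEOREM 4.6.** *Let $N\ge2$, and suppose every $N$ vectors of the uniform frame $\Phi$ are linearly independent. Then for $1\le e\le M-N$,*

$$T_e(\Phi)\le C'_N\binom Me\min(e,M-e)^{-(N-1)},$$

*where $C'_N$ depends only on $N$.*

*Proof.* We may assume $M\ge2N-1$. A minimal set $U$ of lines with linearly dependent projections does not split. Lemma 2.4 gives $|U|\ge2\min(|U|,N)$, so $|U|\ge2N$. Hence the constant weight $(2N-1)/M$ is feasible for $\operatorname{rk}_2$.

Erase each vector with probability $e/M$, and put $v=e(M-e)/M\ge\frac12$. By (1) with $H=\emptyset$ and (2), $S_E$ takes any given value with probability $O_N(v^{-(2N-1)/2})$. Divide by $\Pr(|E|=e)$, use (3), and note that $v\ge\frac12\min(e,M-e)$. ■

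## 5. CONCLUDING COMMENTS

When the number of received coefficients is a multiple of the dimension, evenly repeating an orthonormal basis maximizes the chance that a uniformly random pattern attains the minimum distortion. Maximizing this chance is thus a different design goal from surviving every pattern, and Theorem 4.6 quantifies the conflict.

Three questions are not settled here. We have not found the exact maximum of $T_e$ in general when $N$ does not divide $M-e$. The exact bound on the total number of tight subframes is proved only for uniform tight frames of integer redundancy. Finally, we do not claim that the exponent in Theorem 4.6 is sharp.

## APPENDIX

### A.1. Proof of Lemma 2.4

The inequality holds for a single line. It suffices to show that any nonempty proper subset $U'\subset U$ that satisfies it can be enlarged to another subset that does.

Let $\mathcal S=\operatorname{span}\{P_\ell\}_{\ell\in U'}$. Since $U$ does not split, some combination $X=\sum_{\ell\in A}\alpha_\ell P_\ell$ with $A\subset U\setminus U'$ is a nonzero element of $\mathcal S$. Choose $A$ minimal, so that every $\alpha_\ell\ne0$.

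The projections in any proper subset of $A$ are independent modulo $\mathcal S$. Indeed, a nontrivial combination of them lying in $\mathcal S$ would be zero by minimality. Subtracting a multiple of it from $X$ would then remove a term, again contradicting minimality. Thus

$$\operatorname{rk}_2(U'\cup A)\ge\operatorname{rk}_2(U')+|A|-1.$$

Write $X=CDC^*$, where the columns of $C$ are unit vectors on the lines of $A$ and $D=\operatorname{diag}(\alpha_\ell)$. Let $V$ be the span of the lines of $U'$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Put

$$\delta=\operatorname{rank}(\Pi C)=\operatorname{rk}_1(U'\cup A)-\operatorname{rk}_1(U').$$

The range of $X$ is a nonzero subspace of both $V$ and the range of $C$, so $\operatorname{rank}C\ge\delta+1$. Also $(\Pi C)(DC^*)=0$, so $\delta+\operatorname{rank}C\le|A|$. Therefore $|A|-1\ge2\delta$, and $U'\cup A$ satisfies the inequality.

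### A.2. Proof of Lemma 3.2

The first assertion follows from $W\ge rt>1$ and the binomial theorem.

**Part (i).** Let $u_i=(i+1)^i/i!$. Then $u_0=1$, and the ratios $u_i/u_{i-1}=(1+1/i)^i$ increase strictly. Hence $u_iu_{m-i}\le u_m$, that is,

$$\binom mi(i+1)^i(m+1-i)^{m-i}\le(m+1)^m,\tag{A.1}$$

with strict inequality for $0<i<m$.

Let $i$ attain the maximum in $W_m=W_m(t)$. The terms with indices $i$ and $i+1$ in $W_{m+1}$ give

$$\frac{W_{m+1}}{W_m}\ge\frac{m+1}{m+1-i},\qquad\frac{W_{m+1}}{W_m}\ge\frac{(m+1)t}{i+1}.$$

Raise these to the powers $m-i$ and $i$, multiply, and use (A.1). The result is $(W_{m+1}/W_m)^m\ge W_m$, so $W_m^{1/m}$ is nondecreasing in $m$. For $m=r-1$ the maximizing index is $a-1$, which lies strictly between $0$ and $m$. The step from $r-1$ to $r$ is therefore strict.

**Part (ii).** Replacing $a$ by $r+1-a$ replaces $t$ by $1/t$ and gives an equivalent inequality. So assume $2a\le r+1$, that is, $t\le1$. By Parseval's identity,

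$$G(s):=\int_{\mathbb T}|1+tz|^{2s}=\sum_{i\ge0}\binom si^2t^{2i}.$$

We must show that $G(s)<W^{2/3}$ for $s=r/3\ge1$.

*The cases $a=2$ and $a=3$.* Put $g_i=|\binom si|t^i$ and $w=g_1=st$. Here $(s-2)t\le1$, so $|s-i|t\le i-1$ for all $i\ge2$. It follows that $g_i\le2g_2/(i(i-1))$ for $i\ge2$. Since $\sum_{i\ge2}4/(i(i-1))^2=4(\pi^2/3-3)<1.2$,

$$G(s)\le1+w^2+1.2\,g_2^2.$$

If $a=2$, then $\frac23<w\le1$, $W=3w$, and $g_2=w(1-w)\le\frac29$. Thus

$$G(s)\le1.06+w^2<(3w)^{2/3}.$$

If $a=3$, then $1<w\le\frac53$, $W=\frac94w(w+1)\ge\frac92w^{3/2}$, and $g_2=\frac14w(3-w)\le\frac9{16}$. Thus

$$G(s)\le1.38+w^2<2.7\,w<W^{2/3}.$$

In both displays, the comparison with the quadratic holds at the two endpoints of the interval, and hence throughout by convexity.

*The case $a\ge4$, $r\le8$.* Here $a=4$ and $r$ is $7$ or $8$. The function $G$ is log-convex by Hölder's inequality. For $r=7$ we have $t=1$ and

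$$G(7/3)^3\le G(2)^2G(3)=720<35^2=W^2.$$

For $r=8$ we have $t=\frac45$ and

$$G(8/3)^3\le G(2)G(3)^2<4\cdot11^2<28^2<W^2.$$

*The case $a\ge4$, $r\ge9$.* Put $p=t/(1+t)=a/(r+1)$, $q=1-p$, and $v=(r+1)pq$. Then $v\ge2.4$ and $2spq\ge0.6v$. By (2),

$$\frac{G(s)^3}{(1+t)^{2r}}\le0.47^3(0.6v)^{-3/2}<\frac{0.145}v.$$

On the other hand, $W/(1+t)^r=\binom rap^aq^{r-a}=\binom{r+1}ap^aq^{r+1-a}$. So (3) gives

$$\frac{W^2}{(1+t)^{2r}}\ge\frac{\exp(-1/(6v))}{2\pi v}>\frac{0.148}v.$$

This completes the proof.

### A.3. Proof of Theorem 4.2

Equality for a repeated basis is clear, and so is the case $r=1$. Keep each vector independently with probability $\frac12$. Let $P$ be the probability that the sum of the outer products kept lies in $\mathbb RI$. Allowing for the empty set, we must prove

$$P\le Z:=2^{-rN}\sum_{k=0}^r\binom rk^N.$$

**Even $r$.** Here the argument of [8] suffices. By Property 2.1 and (E3), $\Phi$ can be partitioned into $r$ bases $B$. Let $\chi$ be a uniform character of the group generated by the $\varphi_i\varphi_i^*$ modulo $\mathbb RI$, and let $\chi_i$ be its value at $\varphi_i\varphi_i^*$. Then

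$$P=\mathbb E\prod_i\frac{1+\chi_i}2\le\prod_B\Big(\mathbb E\prod_{i\in B}\Big|\frac{1+\chi_i}2\Big|^r\Big)^{1/r}.$$

On $\mathbb T$ we have $|1+z|^r=(1+z)^rz^{-r/2}$. The expectation belonging to $B$ is therefore the probability that $\sum_{i\in B}(\eta_i-r/2)\varphi_i\varphi_i^*\in\mathbb RI$, where the $\eta_i$ are independent binomial $(r,\frac12)$ variables. By Property 2.3, this event forces all the $\eta_i$ to be equal, so its probability is at most $Z$.

**Odd $r\ge3$: numerical preliminaries.** Put

$$b_m=2^{-m}\binom m{\lfloor m/2\rfloor},\qquad b=b_r,\qquad J(s)=\int_{\mathbb T}\Big|\frac{1+z}2\Big|^s,$$

$$\kappa=J(2r/3),\qquad\Lambda=\Big(1+\frac1r\Big)^r.$$

Lemma 3.2 with $a=(r+1)/2$ gives

$$b_m\le b^{m/r}\quad(1\le m\le r),\qquad\kappa^{3/2}\le b.\tag{A.2}$$

We also have

$$b_m\le b\,\Lambda^{1-m/r}\quad(2r/3\le m\le r),\qquad\Lambda^{2/3}<2,\qquad\Lambda b\le1,\qquad\kappa^2\le2b^2.\tag{A.3}$$

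For the first inequality, $b_m/b$ is the product of $1+1/j$ over the odd $j$ in $(m,r]$. The factor for $j=r$ is $1+1/r$, and each other factor is at most $(1+1/r)^2$. The second follows from $\Lambda<\exp(1)$. For the third, $\Lambda b=\frac89$ when $r=3$, and $b\le\frac5{16}$ when $r\ge5$.

For the fourth, $J$ is decreasing, $b=J(r+1)$, and Wallis's identity gives $J(s)J(s-1)=2/(\pi s)$. Hence $\kappa^2/b^2\le3(r+2)/(2r)$, which is at most $2$ for $r\ge7$. For $r=3$, use $\kappa=\frac12$ and $b=\frac38$. For $r=5$, use $\kappa\le J(3)=4/(3\pi)$ and $b=\frac5{16}$.

Finally, let $\theta_m=\binom m{\lfloor m/2\rfloor}^{-N}\sum_i\binom mi^N$. Then $Z=\theta_rb^N\ge2b^N$, and

$$\theta_m\le\theta_r\quad(m\le r).\tag{A.4}$$

To see this, put $u_i=\prod_{j=1}^i(h+1-j)/(h+1+j)$. Then $\theta_{2h+1}=2\sum_{i=0}^hu_i^N$, which increases with $h$. For $1\le i\le h$, the ratio $\sigma_i=\binom{2h}{h-i}/\binom{2h}h$ satisfies

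$$u_{i-1}u_i=\sigma_i^2\,\frac{(h+1)^2}{(h+1)^2-i^2}\ge\sigma_i^2.$$

So $2\sigma_i^N\le u_{i-1}^N+u_i^N$, and summing gives $\theta_{2h}\le\theta_{2h+1}$.

**Odd $r\ge3$: the estimate.** Let $\xi_\ell$ be the number of vectors kept on $\ell$. The weight $x_\ell=m_\ell/r$ is feasible for $\operatorname{rk}_1$ and has total $N$. Put $H=\{\ell:x_\ell\ge\frac23\}$. Let $y=1$ on $H$ and $y=\frac32x$ elsewhere. By Corollary 2.5, $y$ is feasible for $\operatorname{rk}_2$.

We make one exception. If $\mathcal L$ contains a set $O$ of $N$ orthogonal lines with $x(\mathcal L\setminus O)\le\frac23$, we take $H=O$ instead and define $y$ by the same rule. This $y$ is also feasible. Indeed, $y(\mathcal L\setminus O)\le1$, and by Property 2.3 no other $P_\ell$ lies in the span of the projections of $O$.

In either case, put $X=x(\mathcal L\setminus H)$.

*Case 1: $I=\sum_{\ell\in H}w_\ell P_\ell$ for some real $w$.* This includes the exception. The event defining $P$ requires $\sum_{\ell\notin H}\xi_\ell P_\ell$ to lie in $\operatorname{span}\{P_\ell\}_{\ell\in H}$. By Lemma 3.1 and (A.2), this has probability at most $\kappa^{3X/2}\le b^X$.

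Given the variables outside $H$, the admissible vectors $(\xi_\ell)_{\ell\in H}$ lie on an affine line with direction $w$. At least $N$ coordinates of $w$ are nonzero, and each such coordinate takes distinct values at distinct points of the line. Apply Hölder's inequality to $N$ of these coordinates, and bound each remaining probability by its maximum. By (A.2) and (A.4), the conditional probability is at most

$$\theta_r\prod_{\ell\in H}b_{m_\ell}\le\theta_rb^{N-X}.$$

Hence $P\le Z$.

*Case 2: $I\notin\operatorname{span}\{P_\ell\}_{\ell\in H}$.* Let $\operatorname{rk}_0$ be the rank function of the $P_\ell$ modulo $\mathbb RI$. The indicator of $H$ is feasible for $\operatorname{rk}_0$. We claim that for every $U$,

$$\operatorname{rk}_0(U)+y(\mathcal L\setminus U)\ge\max\big(N,\ y(\mathcal L)-1\big).\tag{A.5}$$

The bound $y(\mathcal L)-1$ follows from $\operatorname{rk}_0(U)\ge\operatorname{rk}_2(U)-1\ge y(U)-1$.

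For the bound $N$, first suppose that the projections of $U$ do not have $I$ in their span. Then the left side is at least $y(\mathcal L)\ge N$. If they do have $I$ in their span and $\operatorname{rk}_2(U)>N$, then $\operatorname{rk}_0(U)\ge N$. In the remaining case, Property 2.3 shows that $U$ consists of $N$ orthogonal lines. The exception does not apply, so $x(\mathcal L\setminus U)>\frac23$ and $y(\mathcal L\setminus U)\ge1$. This proves (A.5).

By (E2), there is a weight $c\le y$ that is feasible for $\operatorname{rk}_0$, equals $1$ on $H$, and has total at least the right side of (A.5). Put $g=N-|H|$ and $\gamma=c(\mathcal L\setminus H)$. Then

$$\gamma\ge\max\big(0,\ g,\ \tfrac32X-1\big),\qquad\sum_{\ell\in H}(1-x_\ell)=X-g\ge0.$$

Apply (1) modulo $\mathbb RI$, and use (A.3) together with $X\le\frac23(\gamma+1)$:

$$\frac P{b^N}\le\kappa^\gamma b^{-g}\Lambda^{X-g}\le\Lambda^{2/3}\big(\kappa\Lambda^{2/3}\big)^\gamma(\Lambda b)^{-g}.$$

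Here $\kappa\Lambda^{2/3}\le(\Lambda b)^{2/3}\le1$. The right side is bounded as follows.

* If $g\le0$, it is at most $\Lambda^{2/3}<2$.
* If $g=1$, then $\gamma\ge1$, and it is at most $\Lambda^{1/3}\kappa/b\le2$.
* If $g\ge2$, then $\gamma\ge\frac32g-1$, and it is at most $(\kappa/b)^2(\kappa^{3/2}/b)^{g-2}\le2$.

Thus $P\le2b^N\le Z$.

### A.4. Proof of Theorem 4.3

The frames described in the theorem attain (8), since one may keep any $k$ vectors on each distinguished line.

**The case $k=1$.** Zykov's theorem [15] concerns graphs on $M\ge N$ vertices with no clique of size $N+1$. It states that the number of cliques of size $N$ is maximized uniquely by the complete $N$-partite graph with balanced parts. Apply it to the orthogonality graph of $\Phi$. In the case of equality, the $N$ parts span mutually orthogonal nonzero subspaces, which must be lines.

**The case $k\ge2$.** Assume that a tight pattern exists. Let $R=S-kI$, let $V_*$ be its range, and let $d_*=\dim V_*$. By Property 2.2, every tight pattern lies in $\Psi=\{i:\varphi_i\in V_*\}$ and spans $V_*$.

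For an index set $A$ and a subspace $V$, write $A[V]=\{i\in A:\varphi_i\in V\}$. Property 2.1, applied to $\Phi_E$, gives

$$|E[V]|\ge|\Psi[V]|-k\dim V\tag{A.6}$$

for every tight pattern $E$.

*Step 1: ordering by density.* We use the principal partition, a standard construction of matroid theory. Start with $V_0=0$. Given $V_{j-1}\ne V_*$, choose $V_j$ with $V_{j-1}\subsetneq V_j\subset V_*$ to maximize $\mu_j=|\Psi_j|/d_j$, where

$$\Psi_j=\Psi[V_j]\setminus\Psi[V_{j-1}],\qquad d_j=\dim V_j-\dim V_{j-1}.$$

The process ends with $V_s=V_*$. Maximality gives $\mu_1\ge\dots\ge\mu_s$. Comparing $V_j$ with $(V\cap V_j)+V_{j-1}$ also gives, for every subspace $V$,

$$|\Psi_j[V]|\le\mu_j\big(\dim(V\cap V_j)-\dim(V\cap V_{j-1})\big).\tag{A.7}$$

*Step 2: choosing the parameters.* There is a $\lambda\ge k+1$ such that the numbers $\rho_j=\max(\mu_j,\lambda)$ satisfy

$$\sum_j(\rho_j-k)d_j=e.\tag{A.8}$$

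The left side is continuous and unbounded in $\lambda$, so it is enough to check that it is at most $e$ when $\lambda=k+1$. Let $i$ be the number of indices $j$ with $\mu_j>k+1$. At $\lambda=k+1$ the left side equals

$$\big(|\Psi[V_i]|-k\dim V_i\big)+(d_*-\dim V_i).$$

For a tight pattern $E$, the first term is at most $|E[V_i]|$ by (A.6). The second is at most $|E\setminus E[V_i]|$, because $E$ spans $V_*$. This proves that $\lambda$ exists.

Put $r_j=\lfloor\rho_j\rfloor$ and $a_j=r_j+1-k$. Since $r_j\ge k+1$ and $k\ge2$, we have $2\le a_j\le r_j-1$. The quantities in (4) are

$$t_j=\frac{r_j+1-k}k,\qquad W^{(j)}=\binom{r_j}kt_j^{\,r_j-k}.$$

Each line of $\Psi$ belongs to a single layer $\Psi_j$. Give it the parameters of that layer. Dividing (A.7) by $\rho_j$ and summing over $j$ shows that the weights in Theorem 3.3 are feasible. Since $|\Psi_j|/\rho_j\le d_j$ and $W^{(j)}>1$, that theorem gives

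$$\sum_{E\text{ tight},\ |E|=e}\ \prod_jt_j^{\,|E\cap\Psi_j|}\le\prod_j\Big[W^{(j)}(1+t_j)^{\rho_j-r_j}\Big]^{d_j}.\tag{A.9}$$

*Step 3: removing the weights.* Fix a tight pattern $E$, and put $D_i=|E[V_i]|-\sum_{j\le i}(\rho_j-k)d_j$. By (A.8), $D_s=0$.

The sequence $t_j$ is nonincreasing. If $t_i>t_{i+1}$, then $\rho_i>\lambda$. In that case $\rho_j=\mu_j$ for all $j\le i$, and (A.6) gives $D_i\ge0$. Summation by parts yields

$$\sum_j\big(|E\cap\Psi_j|-(\rho_j-k)d_j\big)\log t_j=\sum_{i<s}D_i\log\frac{t_i}{t_{i+1}}\ge0.$$

So every term on the left of (A.9) is at least $\prod_jt_j^{(\rho_j-k)d_j}$. Using $(1+t_j)/t_j=\binom{r_j+1}k/\binom{r_j}k$, we obtain

$$\log T_e(\Phi)\le\sum_jd_jL(\rho_j),$$

where $L$ is the piecewise linear interpolant of $m\mapsto\log\binom mk$ on $[k,\infty)$.

The function $L$ is concave and $L(k)=0$. By (A.8) and Jensen's inequality,

$$\sum_jd_jL(\rho_j)+(N-d_*)L(k)\le N\,L\Big(k+\frac eN\Big)=\sum_{j=1}^N\log\binom{k+e_j}k.\tag{A.10}$$

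This proves (8).

*Step 4: equality.* Equality in (8) requires equality in (A.9). Then every line in $\Psi_j$ has multiplicity $\rho_j$, and $|\Psi_j|=\rho_jd_j$. So $\Psi$ consists of $e+kd_*$ vectors on exactly $d_*$ lines, each of multiplicity at least $k+1$.

A tight pattern leaves $kd_*$ of these vectors. By Property 2.1 it leaves exactly $k$ on each line, and each line is orthogonal to all other surviving vectors. Hence the lines are mutually orthogonal, and the vectors outside $\Psi$ form a tight frame for $V_*^\perp$.

The slope of $L$ decreases strictly at each integer greater than $k$. Equality in (A.10) therefore forces the $d_*$ multiplicities, together with $N-d_*$ copies of $k$, to form the balanced partition of $M$. In particular, $d_*=\min(e,N)$.

### A.5. Proof of Theorem 4.5

Put $n=M-e$. Uniform tight frames of every size $s\ge N$ exist [9, Subsection 2.2.2]. By Stirling's formula, $\nu(a)$ has order $N^a(1+a)^{-(N-1)/2}$. Hence (9) has order $(1+\min(e,n))^{-(N-1)/2}$. All implied constants here depend only on $N$.

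*Upper bound.* First let $e\le n$. Choose $s$ with $N\le s<2N$ such that $N$ divides $n+s$, and adjoin to $\Phi$ a uniform tight frame of $s$ vectors. Tight patterns remain tight, and $\binom{M+s}e\le2^s\binom Me$. Theorem 4.3 now gives the bound.

If $e>n$, the fraction of tight $n$-subsets of $\Phi$ is the average of the corresponding fractions over its subfamilies of size $2n$. The first case applies to each of these.

*Lower bound.* Let $w=\lfloor M/n\rfloor\ge M/(2n)$. If $n<4N$, take any uniform frame that contains $w$ copies of a uniform tight frame of $n$ vectors. Its fraction of tight patterns is at least $w^n/\binom Mn\ge n!/(2n)^n$.

Now let $n\ge4N$. Write $n=kN+s$ with $N\le s<2N$, and put $h=s(w-1)$, so that $h\le se/n\le e/2$. Let $\Phi$ consist of $w$ copies of a uniform tight frame of $s$ vectors, together with an orthonormal basis repeated as evenly as possible to give $kN+e-h$ vectors.

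A uniformly random $n$-subset contains exactly one copy of each of the first $s$ vectors with probability

$$w^s\prod_{i=0}^{s-1}\frac{n-i}{M-i}\ \prod_{i=0}^{h-1}\frac{e-i}{M-s-i}\ge4^{-s}\exp\Big(-\frac{2nh}e\Big)\ge4^{-s}\exp(-2s).$$

Given this event, its other $kN$ vectors form a tight frame with probability $\nu(e-h)\nu(kN)/\nu(kN+e-h)$. This is at least a constant multiple of $\min(e,n)^{-(N-1)/2}$, as required.

*The case $n=N+1$.* The Gram matrix of a uniform tight frame of $N+1$ vectors is $\frac{N+1}N(I-uu^*)$, where every entry of $u$ has modulus $(N+1)^{-1/2}$. So the inner products of distinct frame vectors all have modulus $1/N$.

For $N\ge2$, no $N+2$ unit vectors in $\mathbb F^N$ have this property, because their Gram matrix $G$ would violate $\operatorname{tr}G^2\ge(\operatorname{tr}G)^2/N$. Join two vectors of $\Phi$ when their inner product has modulus $1/N$. Zykov's theorem, applied to this graph with cliques of size $N+1$, gives the stated bound. It is attained by repeating a uniform tight frame of $N+1$ vectors as evenly as possible.
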